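\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\x{{\bf x}}
\def\y{{\bf y}}
\def\s{{\bf s}}
\def\b{{\bf b}}
\def\a{{\bf a}}
\def\d{{\bf d}}
\def\w{{\bf w}}
\def\X{{\bf X}}
\def\W{{\bf W}}
\def\one{{\bf 1}}
\def\U{{\cal U}}
\def\B{{\cal B}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}
\title{The Price of One Probability Forecast\\ for All Risk-Averse Investors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine what investors lose by relying on one common forecast instead
of running their own learning algorithms. The market has $k$ assets, whose
returns are arbitrary numbers in a fixed bounded positive interval.
A randomized forecaster publishes a probability distribution of returns,
which may extend slightly below this interval. Each investor maximizes the
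expectation of his own nondecreasing concave $1$-Lipschitz utility. For any
given class of strategies using side information, we construct forecasts
under which, with high probability, the regret of every investor over $T$
rounds exceeds his own minimax regret by $O(T^{3/5}(\ln k)^{1/5})$. For the
log-optimal investor the excess is also $O(kT^{1/5})$. For every fixed
$k\ge2$ the order $T^{3/5}$ is optimal in the worst case over classes, even
in i.i.d.\ markets, when all investors break ties by the same rule.
\end{abstract}

\section{Introduction}\label{intro}

We work in the discrete-time market model of Cover~\cite{Cov91} and
V'yugin~\cite{Vyu14}. There are $k\ge2$ assets. Round $t$ opens with a signal
$z_t$ from a set $C$ and closes with a vector of price relatives
$\x_t\in A=[\lambda_1,\lambda_2]^k$, where $0<\lambda_1<\lambda_2$.
A portfolio is a point $\b=(b(1),\dots,b(k))$ of the probability simplex
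$\Gamma$, and its return is the inner product $\b\cdot\x_t$. A stationary
strategy is a function $\b(\cdot):C\to\Gamma$.

Fix any $\lambda_0\in(0,\lambda_1)$. Let $\U$ be the set of all
nondecreasing concave $1$-Lipschitz functions on $[\lambda_0,\lambda_2]$,
normalized by $u(\lambda_0)=0$. Up to affine changes, $\U$ contains the
logarithmic, power, exponential and shortfall utilities. An investor with
utility $u$ who holds portfolios $\b_1,\dots,\b_T$ has regret
$$
R_T(u,\B)=\sup_{\b(\cdot)\in\B}\sum_{t=1}^T
\bigl(u(\b(z_t)\cdot\x_t)-u(\b_t\cdot\x_t)\bigr)
$$
against a nonempty class $\B$ of stationary strategies. For $u=\ln$ this is
the logarithm of a wealth ratio. The minimax regret $V_T(u,\B)$ is the
infimum, over deterministic online investment algorithms, of the supremum of
$R_T(u,\B)$ over all sequences of signals and returns. It is what this
investor can guarantee with an algorithm designed for him alone.

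The probabilistic theory of investment, as in Algoet and Cover~\cite{AlC88},
separates two tasks. A model supplies a distribution $p$ of the next return
vector, and each investor takes a portfolio from the set
\begin{equation}\label{br}
\Gamma_u(p)=\argmax_{\b\in\Gamma}E_{\X\sim p}\,u(\b\cdot\X).
\end{equation}
One correct model serves all utilities. The worst-case
theory~\cite{Cov91,CoO96} needs no model, but its algorithms are built for
one utility at a time.

V'yugin~\cite{Vyu14} showed that the separation survives without stochastic
assumptions. He obtained calibrated forecasts from Blackwell's
theorem~\cite{Bla56} and substituted them into (\ref{br}). The resulting
log-optimal portfolio is asymptotically as good as any continuous stationary
strategy, and he observed that the argument covers other Lipschitz losses.
His bound on the average regret against Lipschitz strategies is roughly
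$(\log T)^{-1/(k+2)}$, and he names this slow rate as the weakness of the
method. This raises the question of how much of the loss is inherent in the
use of a common forecast.

Forecasting for many decision makers is now studied under the names
omniprediction~\cite{GKR22} and U-calibration~\cite{KLS23}. An early result
for finitely many losses is due to Chernov and Vovk~\cite{ChV09}. For binary
outcomes, broad families of losses can be served at nearly the rate of a
single loss (Okoroafor et al.~\cite{OKK25}), although some infinite families
cannot (Liu et al.~\cite{LLR26}). For $K$ outcomes, Rivkin et
al.~\cite{ROK26}, improving on Hu et al.~\cite{HTY26}, proved that accuracy
$\epsilon$ for all Lipschitz losses takes $\epsilon^{-\max\{K-1,(K+2)/2\}}$
samples, up to logarithmic factors and constants depending on $K$. A grid of
return vectors has $K$ of order $\epsilon^{-k}$, so for a stock market this
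again gives a logarithmic rate. Lu et al.~\cite{LRS25} treat vector outcomes
directly, but for general Lipschitz losses their number of rounds is
exponential in the dimension. Tang et al.~\cite{TWW25} obtain dimension-free
decision calibration for agents who have finitely many actions and replace
maximization by a smoothed response.

We answer the question for investors who follow (\ref{br}) exactly.
A \emph{forecast} is a probability distribution on $[\lambda_0,\lambda_2]^k$.
Take $C=[0,1]$, let ties in (\ref{br}) be broken by least Euclidean norm, and
define the \emph{price of a common forecast} by
\begin{equation}\label{price}
\Pi_T(k)=\sup_{\B}\ \inf_{\rm Forecaster}\ \sup_{u\in\U}\
\sup_{z_1,\x_1,\dots,z_T,\x_T}\bigl(E\,R_T(u,\B)-V_T(u,\B)\bigr).
\end{equation}
The expectation is over the randomization of the forecaster. We prove that,
for all sufficiently large $T$,
$$
c_k\,T^{3/5}\le\Pi_T(k)\le c\,T^{3/5}(\ln k)^{1/5},
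$$
where $c_k>0$ and $c$ does not depend on $k$. Thus the exponent is the same
for every number of assets. The price is of larger order than the
$\sqrt{T\ln N}$ regret of a lone investor against $N$ strategies, if $N$ is
polynomial in $T$.

The upper bound is proved in Section~\ref{main}. We mix a forecast with a
small random component and then chain over covers of a class of concave
functions. This general plan is also used in~\cite{ROK26}, where it gives the
same exponent for three outcomes. Stabilization by perturbation goes back to
Hannan~\cite{Han57}, perturbations adapted to a covariance appear in Block et
al.~\cite{BDG22}, and chaining with brackets in Ossiander~\cite{Oss87}. The
new ingredient is a random low-return scenario which stabilizes the whole set
of nearly optimal portfolios, at a cost logarithmic in $k$.

In Section~\ref{rate} we return to the setting of~\cite{Vyu14} and obtain the
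rate $T^{-2/5}$ against Lipschitz strategies, for all utilities at once.
Section~\ref{lower} contains the lower bound. It rests on a comparison of two
populations of investors that no forecast can separate.

\section{Main result}\label{main}

{\bf The portfolio game}.
The order of moves is shown in Fig.~\ref{fig}. In this section $C$ is an
arbitrary set. {\it Market} may follow any deterministic strategy that uses
the preceding moves. Our {\it Forecaster} randomizes among finitely many
forecasts in each round, so no questions of measurability arise. The letter
$c$ denotes positive constants that depend only on
$\lambda_0,\lambda_1,\lambda_2$ and may change from line to line.

\begin{figure}
\fbox{\parbox{11.7cm}{
FOR $t=1,\dots,T$\\
{\it Market} reveals the signal $z_t$.\\
{\it Forecaster} declares a probability distribution $P_t$ over forecasts.\\
{\it Market} fixes the return vector $\x_t\in A$ and keeps it hidden.\\
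A forecast $p_t$ is drawn from $P_t$ and published.\\
Each {\it Investor}, with utility $u$, takes a portfolio
$\b_t\in\Gamma_u(p_t)$.\\
The vector $\x_t$ is revealed, and {\it Investor} receives
$u(\b_t\cdot\x_t)$.\\
ENDFOR}}
\caption{The game with a common forecast}\label{fig}
\end{figure}

Fix the horizon $T$. Let $\tilde A$ be a finite $1/T$-net of $A$ in the
maximum norm, and let $\tilde\x_t\in\tilde A$ be a point nearest to $\x_t$.
The size of $\tilde A$ will not enter the bounds. Denote by $P(\tilde A)$ the
set of probability distributions on $\tilde A$.

\medskip\noindent
{\bf An approachability lemma}.
Suppose that a finitely supported distribution $\Lambda_q$ is attached to
each $q\in P(\tilde A)$. We write $E_q$ for the expectation over independent
$\xi\sim\Lambda_q$ and $\X\sim q$. A \emph{test} specifies in each round a
positive function $Z_t(q,\xi,\x)$, which may depend on the history and on
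$z_t$, such that
$$
E_q\,Z_t(q,\xi,\X)\le1\qquad\mbox{for all }q\in P(\tilde A).
$$
The next lemma is the standard separation argument of
Blackwell~\cite{Bla56}, in the form used in defensive
forecasting~\cite{VTS05}.

\begin{lemma}\label{tests}
Let finitely many tests $Z^i$ have weights $\pi_i>0$ with $\sum_i\pi_i\le1$,
and let $0<\delta<1$. Forecaster can draw pairs $(q_t,\xi_t)$ so that, against
any Market, with probability at least $1-\delta$,
$$
\sum_{t=1}^n\ln Z^i_t(q_t,\xi_t,\tilde\x_t)\le\ln\frac{2}{\pi_i\delta}
\qquad\mbox{for all $i$ and all $n\le T$.}
$$
\end{lemma}
{\it Proof}. Put $M_n=\sum_i\pi_i\prod_{t\le n}Z^i_t(q_t,\xi_t,\tilde\x_t)$.
In round $t$, let $f(q)\in\R^{\tilde A}$ be the vector whose coordinate $\x$
is the mean of $M_t-M_{t-1}$ when $q_t=q$, $\xi_t\sim\Lambda_q$ and
$\tilde\x_t=\x$. By the definition of a test, $q\cdot f(q)\le0$.

The convex hull of the vectors $f(q)$ meets the open set where all
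coordinates are less than $1/T$. Otherwise separation would give a
probability vector $q$ with $q\cdot f(q')\ge1/T$ for all $q'$, which fails
for $q'=q$. So some finite mixture of the $f(q)$ lies in this set.
Forecaster draws $q_t$ from this mixture and then $\xi_t$ from
$\Lambda_{q_t}$. The process $M_n+(T-n)/T$ is a nonnegative supermartingale
with initial value at most $2$. By Ville's inequality it stays below
$2/\delta$ with probability at least $1-\delta$. \qed

\medskip\noindent
{\bf Forecast construction}.
Set
$$
g=\lceil2\ln(2k)\rceil,\quad
\tau=\min\{\tfrac12,\,g^{1/5}T^{-2/5}\},\quad
w=\frac{\lambda_1-\lambda_0}{3},\quad
\eta=\frac{w}{5\lambda_2}.
$$
Let $J$ be the least integer with $6^{-J/2}\le\tau$. For $0\le j\le J$ put
$$
n_j=36^jg,\qquad\eta_j=10^{-j}\eta/g,\qquad\epsilon_j=25^{-j}\tau/g.
$$

Given $q\in P(\tilde A)$, let the random vector $\W$ be drawn from $q$ with
probability $1/2$ and be equal to $\lambda_2\one$ otherwise, where
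$\one=(1,\dots,1)$. Define
\begin{equation}\label{xi}
\xi=\sum_{j=0}^J\eta_j\sum_{l=1}^{m_j}\sigma_{jl}\W_{jl}.
\end{equation}
Here $m_j$ is uniform on $\{0,\dots,n_j-1\}$, the $\sigma_{jl}$ are uniform
signs, the $\W_{jl}$ are copies of $\W$, and all these variables are
independent. The maximal inequality for sub-Gaussian variables gives, for
$n\le n_j$,
\begin{equation}\label{max}
E\Bigl\|\sum_{l=1}^n\sigma_{jl}\W_{jl}\Bigr\|_\infty
\le\lambda_2\sqrt{2n\ln(2k)}\le\lambda_2\,6^jg.
\end{equation}
Hence $E\|\xi\|_\infty\le\eta\lambda_2\sum_j(3/5)^j\le w/2$, and the event
$\|\xi\|_\infty\le w$ has probability at least $1/2$. Let $\Lambda_q$ be the
law of $\xi$ conditioned on this event. The conditioning at most doubles the
expectation of a nonnegative function of $\xi$.

Let $Y$ be uniform on $[\lambda_0+w,\lambda_1-w]$, an interval of length $w$.
For $\|\xi\|_\infty\le w$ define the forecast
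\begin{equation}\label{forecast}
p(q,\xi)=(1-\tau)\,q+\tau\,{\rm Law}(Y\one+\xi).
\end{equation}
The second term, in which $\xi$ is a fixed vector, is supported in
$[\lambda_0,\lambda_1]^k$. Marginal utility is at least as large there as at
any possible return, and this makes every investor sensitive to $\xi$.
Forecaster will publish $p_t=p(q_t,\xi_t)$.

The following lemma says that all nearly optimal portfolios of an investor
give him nearly the same realized utility. The maximum in it is taken for
each $\x$ separately.

\begin{lemma}\label{stab}
Let $v\in\U$, $q\in P(\tilde A)$ and $0\le j\le J$. Let $B(\xi)$ be the set of
portfolios whose expected utility $v$ under $p(q,\xi)$ is within
$2\epsilon_j$ of the maximum, and put
$$
\omega^v_j(\xi,\x)=\max_{\b,\b'\in B(\xi)}|v(\b\cdot\x)-v(\b'\cdot\x)|.
$$
Then $E_q\,\omega^v_j(\xi,\X)^2\le c\,6^{-j}$.
\end{lemma}
{\it Proof}. Let $\ell$ be the right derivative of $v$ at $\lambda_1$. Put
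$\phi(s)=E\,v(Y+s)$ for $|s|\le w$. Then
$$
\phi'(s)=\frac{v(\lambda_1-w+s)-v(\lambda_0+w+s)}{w}.
$$
Extend $\phi$ to $\R$ by its tangent lines at $\pm w$. By concavity of $v$,
the function $\phi'$ takes values in $[\ell,1]$ and is $1/w$-Lipschitz. For
all $\xi\in\R^k$ set
$$
F(\b,\xi)=(1-\tau)E_{\X\sim q}\,v(\b\cdot\X)+\tau\phi(\b\cdot\xi),
\qquad\Phi(\xi)=\max_{\b\in\Gamma}F(\b,\xi).
$$
If $\|\xi\|_\infty\le w$, then $F(\b,\xi)$ is the expected utility under
$p(q,\xi)$. So the formula
$B(\xi)=\{\b:F(\b,\xi)\ge\Phi(\xi)-2\epsilon_j\}$ extends the definition of
$B(\xi)$ to all $\xi$. The function $\Phi$ is $\tau$-Lipschitz in the maximum
norm.

For $\y\in A$ define
\begin{align*}
D(\xi,\y)&=\max_{\b,\b'\in B(\xi)}
\bigl(\phi'(\b\cdot\xi)\,\b\cdot\y-\phi'(\b'\cdot\xi)\,\b'\cdot\y\bigr)
\in[0,\lambda_2],\\
G(\xi,\y)&=\frac{\Phi(\xi+\eta_j\y)+\Phi(\xi-\eta_j\y)-2\Phi(\xi)}
{\tau\eta_j}+\frac{\eta_j\lambda_2^2}{w}.
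\end{align*}
Bound $\Phi(\xi+\eta_j\y)$ from below by $F(\b,\xi+\eta_j\y)$, bound
$\Phi(\xi-\eta_j\y)$ by $F(\b',\xi-\eta_j\y)$, and expand $\phi$ to first
order. Each of the two remainders is at most $\eta_j^2\lambda_2^2/(2w)$ in
absolute value. Taking $\b=\b'$ to be an exact maximizer gives $G\ge0$.
Taking the pair that attains $D$ gives
$$
D\le G+\rho,\qquad\mbox{where }
\rho=\frac{4\epsilon_j}{\tau\eta_j}=\frac4\eta\Bigl(\frac25\Bigr)^j.
$$
Therefore $D^2\le2\rho^2+2(D-\rho)_+^2\le c\,6^{-j}+2\lambda_2G$.

Now let $\xi$ have the unconditioned law (\ref{xi}), and let $\sigma$ and $\W$
be a fresh sign and a fresh copy of $\W$. Adding $\eta_j\sigma\W$ to $\xi$
has the same effect on its law as replacing $m_j$ by $m_j+1$. Since $m_j$ is
uniform, the average over $m_j$ telescopes. If $\xi'$ is the sum (\ref{xi})
without its $j$th term, then by (\ref{max})
$$
E\bigl(\Phi(\xi+\eta_j\sigma\W)-\Phi(\xi)\bigr)
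=\frac1{n_j}E\Bigl(\Phi\Bigl(\xi'+\eta_j\sum_{l=1}^{n_j}\sigma_{jl}\W_{jl}\Bigr)
-\Phi(\xi')\Bigr)\le\tau\eta_j\lambda_26^{-j}.
$$
It follows that $E\,G(\xi,\W)\le c\,6^{-j}$, and so
$E\,D(\xi,\W)^2\le c\,6^{-j}$. Conditioning on $\|\xi\|_\infty\le w$ and using
the definition of $\W$, we get
\begin{equation}\label{D}
E_q\bigl(D(\xi,\X)^2+D(\xi,\lambda_2\one)^2\bigr)\le c\,6^{-j}.
\end{equation}

Finally, take $\b,\b'\in B(\xi)$ and $\x\in A$, and write
$\alpha=\phi'(\b\cdot\xi)$, $\alpha'=\phi'(\b'\cdot\xi)$. The function $v$ is
$\ell$-Lipschitz on $[\lambda_1,\lambda_2]$ and $\ell\le\alpha$. Hence
\begin{align*}
|v(\b\cdot\x)-v(\b'\cdot\x)|&\le\alpha|\b\cdot\x-\b'\cdot\x|
\le|\alpha\,\b\cdot\x-\alpha'\,\b'\cdot\x|+\lambda_2|\alpha-\alpha'|\\
&\le D(\xi,\x)+D(\xi,\lambda_2\one).
\end{align*}
Together with (\ref{D}) this proves the lemma. \qed

\begin{theorem}\label{upper}
For every class $\B$, horizon $T$ and $0<\delta<1$, Forecaster has a strategy
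with the following property. Against any Market, with probability at least
$1-\delta$, simultaneously for all $u\in\U$, all choices of
$\b_t\in\Gamma_u(p_t)$ and all $n\le T$,
\begin{equation}\label{all}
R_n(u,\B)\le V_T(u,\B)+c\,T^{3/5}(\ln k)^{1/5}+c\sqrt{T\ln(2/\delta)}.
\end{equation}
On the same event, all log-optimal portfolios $\b_t\in\Gamma_{\ln}(p_t)$
satisfy
\begin{equation}\label{kelly}
R_n(\ln,\B)\le V_T(\ln,\B)+c\,kT^{1/5}+2\ln(4/\delta).
\end{equation}
The constant $c$ depends only on $\lambda_0,\lambda_1,\lambda_2$.
\end{theorem}
{\it Proof}. For each $v\in\U$, and for $v=\ln$, fix an investment algorithm
whose regret over $T$ rounds is always at most $V_T(v,\B)+1$. Let $\a^v_t$ be
its portfolio in round $t$. The same regret bound holds after any $n\le T$
rounds, because Market can continue with the vectors $\lambda_1\one$, which
add no regret. These vectors also show that $V_T(v,\B)\ge0$.

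\smallskip\noindent
{\it Partitions of $\U$}. By Bronshtein's theorem~\cite{Bro76}, for
$0<\epsilon\le1$ the set $\U$ can be covered by $\exp(c\,\epsilon^{-1/2})$
sets of diameter at most $\epsilon$ in the uniform norm. Taking common
refinements, we obtain nested partitions ${\cal P}_0,\dots,{\cal P}_J$ of
$\U$. The cells of ${\cal P}_j$ have diameter at most $\epsilon_j$, and
\begin{equation}\label{entropy}
\ln|{\cal P}_j|\le c\sum_{i\le j}\epsilon_i^{-1/2}\le c\,5^j(g/\tau)^{1/2}.
\end{equation}
Choose a point $v_Q$ in each cell $Q$ and define the lower envelope
$$
L_Q(q,\xi,\x)=\inf\{u(\b\cdot\x):\ u\in Q,\ \b\in\Gamma_u(p(q,\xi))\}.
$$
For $Q\in{\cal P}_j$ put, in round $t$,
$$
\Delta_Q=\begin{cases}
L_Q-v_Q(\a_t^{v_Q}\cdot\x)+\lambda_2&\mbox{if }j=0,\\
L_Q-L_{Q'}&\mbox{if $j\ge1$ and $Q\subseteq Q'\in{\cal P}_{j-1}$.}
\end{cases}
$$
In the first case $0\le\Delta_Q\le2\lambda_2$. In the second case, a
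portfolio that is optimal for some $u\in Q'$ is $2\epsilon_{j-1}$-optimal for
$v_{Q'}$. Therefore
$0\le\Delta_Q\le\omega^{v_{Q'}}_{j-1}+2\epsilon_{j-1}$. By Lemma~\ref{stab},
in both cases
$$
E_q\Delta_Q^2\le s_j^2,\qquad\mbox{where }s_j^2=c\,6^{-j}.
$$

\smallskip\noindent
{\it Tests for the cells}. Put $h_j=\ln(2^{j+3}|{\cal P}_j|/\delta)$ and
$\beta_j=(2h_j/T)^{1/2}/s_j$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we have
$$
E_q\,e^{-\beta_j\Delta_Q}\le\exp(-\beta_jE_q\Delta_Q+\beta_j^2s_j^2/2).
$$
Thus
$$
Z^Q=\exp\bigl(\beta_j(E_q\Delta_Q-\Delta_Q)-\beta_j^2s_j^2/2\bigr)
$$
is a test. We give it the weight $2^{-j-2}/|{\cal P}_j|$. These weights sum
to less than $1/2$. The weight $1/2$ is reserved for one more test, defined
below. Forecaster uses Lemma~\ref{tests} and publishes $p_t=p(q_t,\xi_t)$. On
the event of that lemma, for all $j$, $Q\in{\cal P}_j$ and $n\le T$,
\begin{equation}\label{link}
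\sum_{t=1}^n\bigl(E_{q_t}\Delta_Q-\Delta_Q(q_t,\xi_t,\tilde\x_t)\bigr)
\le s_j\sqrt{2Th_j}.
\end{equation}

\smallskip\noindent
{\it Proof of (\ref{all})}. If $g^{1/5}T^{-2/5}>1/2$, then (\ref{all}) follows
from $R_n\le\lambda_2T$. So assume $\tau=g^{1/5}T^{-2/5}$. Fix $u$, let
$Q_0\supseteq\dots\supseteq Q_J$ be its cells, and put $v=v_{Q_0}$. Then
\begin{equation}\label{tele}
\sum_{j=0}^J\Delta_{Q_j}=L_{Q_J}-v(\a^v_t\cdot\x)+\lambda_2.
\end{equation}
We bound the mean of this sum from below. For each $\xi$ choose
$\b^*\in\Gamma_u(p(q,\xi))$. Then
$$
L_{Q_J}(q,\xi,\x)\ge u(\b^*\cdot\x)-\omega^u_J(\xi,\x)-\epsilon_J.
$$
The expected utilities of any portfolio under $q$ and under $p(q,\xi)$ differ
by at most $\lambda_2\tau$. Hence
$$
E_{\X\sim q}\,u(\b^*\cdot\X)\ge
E_{\X\sim q}\,v(\a^v_t\cdot\X)-2\lambda_2\tau-\epsilon_0.
$$
Also $E_q\,\omega^u_J\le c\,6^{-J/2}\le c\tau$. So the $E_q$-mean of
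(\ref{tele}) is at least $\lambda_2-c\tau$, for every $q$.

Sum (\ref{link}) over $Q_0,\dots,Q_J$ and use
$u(\b_t\cdot\tilde\x_t)\ge L_{Q_J}(q_t,\xi_t,\tilde\x_t)$. This gives
$$
\sum_{t=1}^n\bigl(v(\a^v_t\cdot\tilde\x_t)-u(\b_t\cdot\tilde\x_t)\bigr)
\le cT\tau+\sum_{j=0}^Js_j\sqrt{2Th_j}.
$$
Replacing $\tilde\x_t$ by $\x_t$ changes the left side by at most $2$. Since
$\|u-v\|_\infty\le\tau$, the total utilities of any strategy in $\B$ under
$u$ and $v$ differ by at most $T\tau$, and $V_T(v,\B)\le V_T(u,\B)+2T\tau$.
By the choice of $\a^v$,
\begin{equation}\label{general}
R_n(u,\B)\le V_T(u,\B)+3+cT\tau+c\sqrt T\sum_{j=0}^J\sqrt{6^{-j}h_j}.
\end{equation}
By (\ref{entropy}) the last sum is at most
$c\,(g/\tau)^{1/4}+c\sqrt{\ln(2/\delta)}$. Both $T\tau$ and
$\sqrt T(g/\tau)^{1/4}$ are equal to $g^{1/5}T^{3/5}$, and (\ref{all})
follows.

\smallskip\noindent
{\it The remaining test and proof of (\ref{kelly})}. Fix $q$ and $\xi$ in the
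support of $\Lambda_q$. Let $\a=\a^{\ln}_t$ and
$\b\in\Gamma_{\ln}(p(q,\xi))$, and put $r=((\a-\b)\cdot\X)/(\b\cdot\X)$. By
strict concavity of the logarithm, $r$ does not depend on the choice of $\b$,
$q$-almost surely. The first-order condition at $\b$ in the direction of $\a$
reads
$$
(1-\tau)E_{\X\sim q}\,r+\tau\,((\a-\b)\cdot\xi)\,E\frac1{Y+\b\cdot\xi}\le0.
$$
Let $\Sigma=E\,\W\W^{\top}$, let $\Sigma^+$ be its pseudoinverse, and put
$d^2=(\a-\b)^{\top}\Sigma(\a-\b)$. The vector $\xi$ lies in the range of
$\Sigma$, and $(\a-\b)\cdot\one=0$. Therefore
$$
E_{\X\sim q}\,r\le\frac{2\tau}{\lambda_0}\,d\,(\xi^{\top}\Sigma^+\xi)^{1/2},
\qquad E_{\X\sim q}\,r^2\ge\frac{2d^2}{\lambda_2^2}.
$$
As $0<1+r\le\lambda_2/\lambda_1$, we have
$\sqrt{1+r}\le1+r/2-\lambda_1r^2/(8\lambda_2)$. Taking the mean and
maximizing over $d$ gives
$$
E_{\X\sim q}\sqrt{1+r}\le1+c\,\tau^2\,\xi^{\top}\Sigma^+\xi.
$$
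Under (\ref{xi}) the mean of $\xi^{\top}\Sigma^+\xi$ is at most
$k\sum_jn_j\eta_j^2\le ck/g$. Under $\Lambda_q$ it is at most twice as large.
Consequently, for a suitable $c$,
$$
Z=e^{-c\tau^2k/g}\max_{\b\in\Gamma_{\ln}(p(q,\xi))}
\Bigl(\frac{\a^{\ln}_t\cdot\x}{\b\cdot\x}\Bigr)^{1/2}
$$
is a test. This is the test of weight $1/2$. For it Lemma~\ref{tests} gives
$$
\sum_{t=1}^n\ln\frac{\a^{\ln}_t\cdot\tilde\x_t}{\b_t\cdot\tilde\x_t}
\le2cT\tau^2k/g+2\ln(4/\delta).
$$
Here $T\tau^2/g\le T^{1/5}$, and passing from $\tilde\x_t$ to $\x_t$ costs at
most $2/\lambda_1$. This proves (\ref{kelly}). \qed

\section{Rate of convergence for continuous strategies}\label{rate}

Let $C=[0,1]$ and let the game run indefinitely, as in~\cite{Vyu14}. The next
theorem contains the asymptotic log-optimality proved there. It replaces the
logarithmic rate by $T^{-2/5}$, and the exceptional null set is common to all
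investors.

\begin{theorem}\label{cont}
Forecaster has a strategy such that, against any Market, the following holds
almost surely. For all $u\in\U$, all choices of $\b_t\in\Gamma_u(p_t)$ and all
continuous $\b(\cdot):[0,1]\to\Gamma$,
$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T
\bigl(u(\b(z_t)\cdot\x_t)-u(\b_t\cdot\x_t)\bigr)\le0.
$$
If $\b(\cdot)$ is Lipschitz, then this average is at most
$c\sqrt k\,T^{-2/5}$ for all sufficiently large $T$.
\end{theorem}
{\it Proof}. Let $\B_L$ be the class of strategies that are $L$-Lipschitz for
the Euclidean norm. Consider the Hilbert space of absolutely continuous
functions $f:[0,1]\to\R^k$ with finite squared norm
$\|f(0)\|^2+\int_0^1\|f'\|^2$. In it $\B_L$ is a closed convex set of
diameter at most $2(1+L)$. On this set each functional
$f\mapsto u(f(z)\cdot\x)$ is concave and has supergradients of norm at most
$\lambda_2\sqrt{2k}$. Projected online gradient ascent has regret at most
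$\sqrt T$ times the product of these two bounds~\cite{Zin03}. Hence
$$
V_T(u,\B_L)\le c(1+L)\sqrt{kT}.
$$

Divide time into consecutive blocks of lengths $2^r$, $r=1,2,\dots$. In block
$r$ apply Theorem~\ref{upper} to $\B_L$ with $L=2^{r/10}$ and
$\delta=2^{-r}$. By the Borel--Cantelli lemma, almost surely in all but
finitely many blocks, the regret of every investor on every initial segment
of the block is at most $c\sqrt k\,2^{3r/5}$. A fixed Lipschitz strategy
belongs to $\B_L$ for all large $r$. Summation over the blocks proves the
second assertion. The first follows because a continuous strategy is a
uniform limit of piecewise linear ones. \qed

\medskip
Smaller families of utilities have a smaller price. Suppose that a subfamily
of $\U$ can be covered by $(2/\epsilon)^d$ sets of diameter $\epsilon$ for
every $\epsilon\le1$, where $d\ge1$. The derivation of (\ref{general}) is
valid for any $\tau\le1/2$ and for partitions of this subfamily. With
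$\tau=T^{-1/2}/2$ and fixed $\delta$, it bounds the excess regret on the
subfamily by $O(\sqrt{dT\ln(gT)})$. We now show that for the whole of $\U$
such a bound is impossible.

\section{Competing with finitely many stationary strategies}\label{lower}

In this section ties in (\ref{br}) are broken by least norm. The proof works
for any Borel rule that looks only at the set $\Gamma_u(p)$. Some restriction
of this kind is needed: otherwise Forecaster could declare all assets
identical and leave each investor to run his own algorithm.

We construct two populations of investors. The benchmark class is tailored to
the first, so Forecaster must let its members act on small features of their
utilities. We show that any forecast which does so has the same effect on the
second population, whose members then tend to trade against a small drift
that Forecaster cannot detect. The comparison uses only low-dimensional
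marginals of the two populations. A similar device is used in statistical
query lower bounds~\cite{DKS17}.

\medskip\noindent
{\bf A family of utilities}.
Increasing affine changes of the return scale commute with forming
portfolios. We may therefore take $[\lambda_1,\lambda_2]=[0,4]$ and use
nondecreasing concave $3$-Lipschitz utilities on $\R$. Returning to $\U$
multiplies regrets by a positive constant. A forecast may now be any
compactly supported distribution on $\R^k$.

Choose $u_0\in C^2(\R)$ with $u_0''<0$ and $0\le u_0'\le3$ everywhere, such
that
$$
u_0''=-1\mbox{ on }[0,1],\qquad u_0''\ge-1/T\mbox{ on }[2,4],\qquad
u_0'(3)=1.
$$
Fix $\psi\in C^2(\R)$ that vanishes outside $(-1/2,1/2)$ and satisfies
$|\psi''|\le1/4$, with $\psi(y)=c_0y$ for $|y|\le1/4$. Here $c_0\in(0,1]$ is
an absolute constant. For an integer $m\ge1$ put $y_i=(i-1/2)/m$. For
$\s\in[-2,2]^m$ define
$$
u_{\s}(y)=u_0(y)+m^{-2}\sum_{i=1}^ms_i\,\psi(m(y-y_i)).
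$$
Then
\begin{equation}\label{curv}
\tfrac12|u_0''|\le-u_{\s}''\le\tfrac32|u_0''|.
\end{equation}
Since $u_{\s}=u_0$ outside $[0,1]$, we also have $0\le u_{\s}'\le3$.

\medskip\noindent
{\bf Two populations}.
Given points $\d^1,\dots,\d^n\in[-1,1]^m$ and $\kappa\in(0,1]$, let $\mu$ be
the law of $\d^j+\kappa{\bf U}$, where $j$ is uniform on $\{1,\dots,n\}$ and
${\bf U}$ is independent and uniform on $[-1,1]^m$.

Let $Y_1,\dots,Y_m$ be independent, with density $2(2/3-y)$ on $[-1/3,2/3]$.
This density is log-concave and at most $2$, and
$$
E\,Y_i=0,\qquad E\,Y_i^2=1/18,\qquad E\sgn Y_i=-1/9.
$$
(We put $\sgn0=1$.) For $\theta\in\{-1,1\}^m$ and $\epsilon>0$, let
$\nu_\theta$ be the law of $(\epsilon\theta_iY_i)_{i\le m}$, and let
$\nu'_\theta$ be the law of twice this vector. We write $M\mu$ for the image
of $\mu$ under a map $M$.

\begin{lemma}\label{marg}
There are $\epsilon\in(0,1/50]$ and $K\ge1$, depending only on $k$, with the
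following property. For every $\kappa\in(0,1]$ and every $m$ one can choose
$n\le K'(k,\kappa)\,m$ points $\d^j$ so that, for all $\theta$ and all linear
maps $M:\R^m\to\R^k$,
$$
M\nu_\theta\le K\,M\mu+\frac{3^{-k}}{100}\,M\nu'_\theta
$$
as measures.
\end{lemma}
{\it Proof}. The case $M=0$ is trivial. Every other $M$ factors through a
matrix with $r\le k$ orthonormal rows, so we may assume that $M$ is such a
matrix.

Linear images of log-concave laws are log-concave. We use the standard bounds
for isotropic log-concave densities~\cite{LoV07,KiS16}: there is
$\alpha=\alpha(k)\in(0,1)$ such that every log-concave density $f$ on $\R^r$,
$r\le k$, with mean zero and covariance $I/3$ or $I/18$, satisfies
\begin{equation}\label{lc}
f(\y)\le\alpha^{-1}e^{-\alpha\|\y\|}\ \mbox{ for all }\y,\qquad
f(\y)\ge\alpha\ \mbox{ for }\|\y\|\le\alpha.
\end{equation}

Let $f$ be the density of $M(\theta_iY_i)_{i\le m}$. The densities of
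$M\nu_\theta$ and $M\nu'_\theta$ are $f_1(\y)=\epsilon^{-r}f(\y/\epsilon)$ and
$f_2(\y)=(2\epsilon)^{-r}f(\y/(2\epsilon))$. Log-concavity gives
$f(\y/(2\epsilon))^2\ge f(\y/\epsilon)f(0)$. With (\ref{lc}) this yields
$$
f_1(\y)\le2^k\alpha^{-1}e^{-\alpha\|\y\|/(2\epsilon)}f_2(\y).
$$
Choose $\epsilon=\epsilon(k)\le1/50$ so small that the factor in front of
$f_2$ is at most $3^{-k}/100$ whenever $\|\y\|>\alpha/2$. Since
$f_1\le\epsilon^{-k}/\alpha$, it remains to bound the density of $M\mu$ from
below on the ball $\|\y\|\le\alpha/2$, by a constant that does not depend on
$\kappa$.

Put $\beta=\alpha\kappa/(2k)$. For $\y$ in this ball, (\ref{lc}) applied to
$M{\bf U}$ shows that the set
$$
S=\{\d:\|M\d-\y\|_\infty\le\beta\}
$$
has probability at least $\alpha(2\beta)^r$ under the uniform law on
$[-1,1]^m$. Intersections of at most $2k$ halfspaces in $\R^m$ form a class of
VC dimension $O(mk\ln k)$~\cite{BEH89}. For a class of VC dimension $D$, the
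expected largest difference between probabilities and frequencies in $n$
independent draws is $O(\sqrt{D/n})$~\cite{DeL01}. So there are
$n\le K'(k,\kappa)\,m$ points $\d^j$ whose frequencies in all these
intersections are within $\alpha(2\beta)^k/2$ of the uniform probabilities.
In particular, a fraction at least $\alpha(2\beta)^r/2$ of them lie in $S$.

If $\d^j\in S$, then $\|M\d^j-\y\|\le\alpha\kappa$. By (\ref{lc}) the density
of $M(\d^j+\kappa{\bf U})$ at $\y$ is then at least $\alpha\kappa^{-r}$. Thus
the density of $M\mu$ at $\y$ is at least $\alpha^2(\alpha/k)^k/2$, as
required. \qed

\medskip
An optimal portfolio is in general not a function of a fixed set of $k$
linear forms of $\s$. The next lemma shows that the comparison extends to it
nevertheless. The proof is a change of variables of Kac--Rice type, applied
to Robinson's normal map~\cite{Rob92}.

\begin{lemma}\label{transfer}
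Let $\mu$, $\nu_\theta$, $\nu'_\theta$ be as in Lemma~\ref{marg}. Let $p$ be
any forecast, and let $\b(\s)$ be the portfolio selected from
$\Gamma_{u_{\s}}(p)$. For every $i\le m$ and every nonnegative Borel function
$G$,
$$
\int G(s_i,\b(\s))\,d\nu_\theta\le
3^kK\int G(s_i,\b(\s))\,d\mu+\frac1{100}\int G(s_i,\b(\s))\,d\nu'_\theta.
$$
\end{lemma}
{\it Proof}. In the hyperplane $\one^\perp$, consider the subspace of vectors
$\y$ with $\y\cdot\X=0$ $p$-almost surely. Let $\cal E$ be its orthogonal
complement in $\one^\perp$, and let $r=\dim{\cal E}\le k-1$. Let $\Gamma'$ be
the orthogonal projection of $\Gamma$ onto $\cal E$. A portfolio with
projection $\y$ has expected utility
$$
F_{\s}(\y)=E_{\X\sim p}\,u_{\s}((\one/k+\y)\cdot\X).
$$
This function is affine in $\s$. The matrix $H_{\s}=-\nabla^2F_{\s}$ is
positive definite on $\cal E$, and by (\ref{curv})
\begin{equation}\label{hess}
\tfrac12H_0(\y)\preceq H_{\s}(\y)\preceq\tfrac32H_0(\y).
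\end{equation}
For $\zeta\in\cal E$ let $\y(\s,\zeta)$ be the unique maximizer of
$F_{\s}(\y)+\zeta\cdot\y$ on $\Gamma'$. The set $\Gamma_{u_{\s}}(p)$ consists
of the portfolios with projection $\y(\s,0)$. So $\b(\s)$ is a Borel function
of $\y(\s,0)$, and it is enough to prove the inequality for functions
$G(s_i,\y(\s,0))$. It is then an inequality between finite Borel measures, so
we may assume that $G$ is bounded and continuous. If $r=0$, it follows at
once from Lemma~\ref{marg}. Assume $r\ge1$.

Let $\pr:{\cal E}\to\Gamma'$ be the nearest-point map, and define
$$
\Psi_{\s}(\w)=\w-\pr\w-\nabla F_{\s}(\pr\w),\qquad\w\in{\cal E}.
$$
A point $\y\in\Gamma'$ equals $\pr\w$ exactly when $\w-\y$ is in the normal
cone of $\Gamma'$ at $\y$. It equals $\y(\s,\zeta)$ exactly when
$\nabla F_{\s}(\y)+\zeta$ is in that cone. Hence the equation
$\Psi_{\s}(\w)=\zeta$ has the unique solution $\w=\y+\nabla F_{\s}(\y)+\zeta$
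with $\y=\y(\s,\zeta)$, and this solution has $\pr\w=\y(\s,\zeta)$. So
$\Psi_{\s}$ is a Lipschitz bijection of $\cal E$.

Near almost every $\w$, the map $\pr$ is the orthogonal projection onto the
affine hull of a face of $\Gamma'$. Let $P$ be its derivative. The derivative
$I-P+H_{\s}(\pr\w)P$ of $\Psi_{\s}$ is block triangular. Its determinant
$J_{\s}(\w)$ is that of $PH_{\s}(\pr\w)P$ on the range of $P$, and is $1$ if
$P=0$. By (\ref{hess}),
\begin{equation}\label{jac}
2^{-r}J_0(\w)\le J_{\s}(\w)\le(3/2)^rJ_0(\w).
\end{equation}

Let $\zeta$ be Gaussian on $\cal E$ with mean zero, covariance $\rho^2I$ and
density $\varphi$. The change of variables formula for Lipschitz maps gives
$$
I(\s):=E\,G(s_i,\y(\s,\zeta))=
\int_{\cal E}G(s_i,\pr\w)\,\varphi(\Psi_{\s}(\w))\,J_{\s}(\w)\,d\w.
$$
For fixed $\w$, the factor $G(s_i,\pr\w)\,\varphi(\Psi_{\s}(\w))$ is a
nonnegative function of $r+1\le k$ linear forms of $\s$. Replace $J_{\s}$ by
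its upper bound from (\ref{jac}), apply Lemma~\ref{marg} for each $\w$, and
then use the lower bound in (\ref{jac}). We obtain
$$
\int I\,d\nu_\theta\le
3^r\Bigl(K\int I\,d\mu+\frac{3^{-k}}{100}\int I\,d\nu'_\theta\Bigr).
$$
The maximizer $\y(\s,\zeta)$ is continuous in $\zeta$. Letting $\rho\to0$ and
using bounded convergence completes the proof. \qed

\begin{theorem}\label{low}
Let $k\ge2$ and $C=[0,1]$, and let ties be broken by least norm. There are
$c_k>0$ and $N_k$, depending only on $k,\lambda_1,\lambda_2$, such that for
all $N,T\ge N_k$ there is a class $\B$ of at most $N$ continuous strategies
with the following property. For every randomized Forecaster one can find an
i.i.d.\ law of the pairs $(z_t,\x_t)$, a utility $u\in\U$ and a strategy
$\b(\cdot)\in\B$ such that
$$
E\sum_{t=1}^T\bigl(u(\b(z_t)\cdot\x_t)-u(\b_t\cdot\x_t)\bigr)
\ge c_k\min\{\sqrt{NT},\,T^{3/5}\}.
$$
\end{theorem}
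{\it Proof}. Take $\epsilon$ and $K$ from Lemma~\ref{marg} and set
$$
K_1=\frac{400\cdot3^kK}{\epsilon},\qquad\kappa=\frac1{200K_1},\qquad
m=\Bigl\lfloor\min\Bigl\{\frac{N-1}{K'(k,\kappa)},\,(c_0^4T)^{1/5}\Bigr\}
\Bigr\rfloor.
$$
Let $N_k$ be so large that $m\ge1$ and $T\ge\kappa^{-4}$. Put
$\gamma=\kappa\sqrt{m/T}$ and $h=m\gamma/c_0$. Since
$m^2\gamma\le\kappa c_0^2$,
\begin{equation}\label{par}
\gamma\le\kappa,\qquad h\le\kappa/m,\qquad h^2\le\kappa\gamma,\qquad
1/T\le\kappa\gamma.
\end{equation}

\smallskip\noindent
{\it The market}. For $\theta\in\{-1,1\}^m$ generate each round independently
as follows. The signal is $z=i/m$, with $i$ uniform on $\{1,\dots,m\}$. Given
$i$, the return vector is
$$
(y_i+h,\ y_i-h,\dots,\ y_i-h)\qquad\mbox{or}\qquad
(3+\sigma,\ 3-\sigma,\dots,\ 3-\sigma),
$$
each with probability $1/2$. Here $\sigma$ is a random sign with mean
$\gamma\theta_i-hu_0'(y_i)$. By (\ref{par}) this mean lies in $[-1/2,1/2]$.

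Call $a=2b(1)-1\in[-1,1]$ the position of a portfolio $\b$. The return of
$\b$ is $y_i+ah$ or $3+a\sigma$. We have
$$
u_{\s}(y_i+ah)=u_0(y_i)+ahu_0'(y_i)-a^2h^2/2+\gamma as_i,
$$
and $u_{\s}(3+a\sigma)$ lies between $u_0(3)+a\sigma-a^2/(2T)$ and
$u_0(3)+a\sigma$. By (\ref{par}),
\begin{equation}\label{pay}
2E\bigl(u_{\s}(\b\cdot\x)\mid i\bigr)=
u_0(y_i)+u_0(3)+\gamma\bigl(a(s_i+\theta_i)-e\bigr),\qquad
0\le e\le\kappa a^2.
\end{equation}

Let $\d^1,\dots,\d^n$ be the points of Lemma~\ref{marg}. The class $\B$
consists of a constant strategy $\b^0$ with position $0$ and of piecewise
linear strategies $\b^1,\dots,\b^n$, where $\b^j(i/m)$ has position
$\sgn d^j_i$. It has at most $N$ elements.

Fix a Forecaster, draw $\theta$ uniformly, and play the game. The forecasts
do not depend on which investor we consider. In a sum over $t$ below, $i$
denotes the index of the signal $z_t$, and $a$ denotes the position chosen in
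round $t$ by the investor with utility $u_{\s}$.

\smallskip\noindent
{\it The first population}. Draw $\s=\d^j+\kappa{\bf U}\sim\mu$ independently
of $\theta$ and of the play, and write $E_1$ for the expectation. Let
$\gamma Tr_1/2$ be the expected regret of $u_{\s}$ against $\b^j$. Put
$$
D=\frac1T\sum_{t=1}^TE_1\bigl(|s_i|-as_i\bigr).
$$
We claim that $|E_1\,a\theta_i|\le2\kappa$ in every round. Condition on $i$,
on $\s$ and on the coordinates of $\theta$ other than $\theta_i$. An earlier
round shows a sign $\sigma$ that depends on $\theta_i$ with probability
$1/(2m)$. The two possible values of $P(\sigma=1)$ lie in $[1/4,3/4]$ and
differ by $\gamma$. So the Kullback--Leibler divergence between the laws of
the history under $\theta_i=1$ and $\theta_i=-1$ is at most
$$
\frac T{2m}\cdot\frac{16\gamma^2}3=\frac{8\kappa^2}3.
$$
By Pinsker's inequality their total variation distance is at most $2\kappa$.
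Since $|a|\le1$, the claim follows.

Moreover, $s_i\sgn d^j_i\ge|s_i|-2\kappa$ and $E_1\,\theta_i\sgn d^j_i=0$.
Hence (\ref{pay}) gives
\begin{equation}\label{r1}
r_1\ge\frac1T\sum_{t=1}^TE_1\bigl((\sgn d^j_i-a)(s_i+\theta_i)\bigr)-\kappa
\ge D-5\kappa.
\end{equation}

\smallskip\noindent
{\it The second population}. Given $\theta$, draw $\s\sim\nu_\theta$
independently of the play, and write $E_2$ for the expectation. Let
$\gamma Tr_2/2$ be the expected regret of $u_{\s}$ against $\b^0$. Now
$|s_i|\le\epsilon$ and $E_2\,\theta_i\sgn s_i=-1/9$. By (\ref{pay}),
$$
r_2\ge-\frac1T\sum_{t=1}^TE_2\,a(s_i+\theta_i)
\ge\frac19-\epsilon-\frac1T\sum_{t=1}^TE_2|a-\sgn s_i|.
$$
The event $|s_i|\le\epsilon/400$ has probability at most $1/100$, so it
contributes at most $2/100$ to each term of the last sum. On its complement
we use the function
$$
G=|a-\sgn s_i|\,I_{\{|s_i|>\epsilon/400\}}
\le\min\Bigl\{2,\ \frac{400}\epsilon\bigl(|s_i|-as_i\bigr)\Bigr\}.
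$$
Apply Lemma~\ref{transfer} conditionally on $(\theta,i,p_t)$. This triple has
the same law under $E_1$ and $E_2$, so
$E_2G\le K_1E_1(|s_i|-as_i)+2/100$. Since $\epsilon\le2/100$,
\begin{equation}\label{r2}
r_2\ge\frac19-\frac6{100}-K_1D\ge\frac1{20}-K_1D.
\end{equation}

From (\ref{r1}) and (\ref{r2}),
$$
K_1r_1+r_2\ge\frac1{20}-5K_1\kappa=\frac1{40}.
$$
So one of $r_1$, $r_2$ is at least $1/(40(K_1+1))$. Both are averages over
$\theta$, $\s$ and a strategy from $\B$. For some fixed choice of these, the
expected regret is therefore at least
$$
\frac{\gamma T}{80(K_1+1)}=\frac{\kappa\sqrt{mT}}{80(K_1+1)}.
$$
The definition of $m$ gives the theorem. \qed

\medskip
Combining the two bounds, we obtain the order of the price (\ref{price}).

\begin{theorem}\label{final}
For every $k\ge2$ there is $c_k>0$ such that, for all sufficiently large $T$,
$$
c_k\,T^{3/5}\le\Pi_T(k)\le c\,T^{3/5}(\ln k)^{1/5}.
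$$
The upper bound holds for all $T$ and $k$, with $c$ depending only on
$\lambda_0,\lambda_1,\lambda_2$.
\end{theorem}
{\it Proof}. For the upper bound apply Theorem~\ref{upper} with
$\delta=1/(2T)$, and use $R_T\le\lambda_2T$ on the exceptional event.

For the lower bound apply Theorem~\ref{low} with $N=\lceil T^{1/5}\rceil$.
The expected regret in an i.i.d.\ market is an average over sequences, so some
fixed sequence has $E\,R_T(u,\B)\ge c_kT^{3/5}$. On the other hand, the
exponentially weighted average of $N$ strategies guarantees
$V_T(u,\B)\le\lambda_2\sqrt{T\ln N}$ for every $u\in\U$, because the payoff
is concave in the portfolio and lies in $[0,\lambda_2]$
\cite[Theorem~2.2]{CBL06}. This is $o(T^{3/5})$, and it remains to decrease
$c_k$. \qed

\section{Conclusion}

One artificial probability distribution per round can serve all investors
with nondecreasing concave $1$-Lipschitz utilities, in any market with returns in
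a fixed bounded positive interval. For a fixed number of assets, the
worst-case cost of sharing it has the exact order $T^{3/5}$. The lower bound
holds in i.i.d.\ markets, so this cost does not come from the absence of
stochastic assumptions. When the minimax regret of an investor grows faster
than $T^{3/5}$, he attains it with leading constant one. For the log-optimal
investor, growth faster than $T^{1/5}$ is enough.

Several questions remain open. Our forecaster is not computationally
efficient, and it gives a small probability to returns below the true range.
We do not know the optimal dependence on $k$: the upper bound grows slowly,
while the constant in the lower bound decreases. Finally, the lower bound
concerns a specially chosen finite class. For strategies with a fixed
Lipschitz constant on an interval, we do not know whether the rate $T^{-2/5}$
is the best that one forecast can give to all investors.

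\begin{thebibliography}{99}

\bibitem{AlC88} Algoet, P., Cover, T.: Asymptotic optimality and asymptotic
equipartition properties of log-optimum investment. Ann. Probab. 16 (1988)
876--898

\bibitem{Bla56} Blackwell, D.: An analog of the minimax theorem for vector
payoffs. Pacific J. Math. 6 (1956) 1--8

\bibitem{BDG22} Block, A., Dagan, Y., Golowich, N., Rakhlin, A.: Smoothed
online learning is as easy as statistical learning. COLT (2022)

\bibitem{BEH89} Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.:
Learnability and the Vapnik--Chervonenkis dimension. J. ACM 36 (1989) 929--965

\bibitem{Bro76} Bronshtein, E.: $\epsilon$-entropy of convex sets and
functions. Siberian Math. J. 17 (1976) 393--398

\bibitem{CBL06} Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and
Games. Cambridge University Press (2006)

\bibitem{ChV09} Chernov, A., Vovk, V.: Prediction with expert evaluators'
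advice. ALT (2009)

\bibitem{Cov91} Cover, T.: Universal portfolios. Math. Finance 1 (1991) 1--29

\bibitem{CoO96} Cover, T., Ordentlich, E.: Universal portfolios with side
information. IEEE Trans. Inform. Theory 42 (1996) 348--363

\bibitem{DeL01} Devroye, L., Lugosi, G.: Combinatorial Methods in Density
Estimation. Springer (2001)

\bibitem{DKS17} Diakonikolas, I., Kane, D., Stewart, A.: Statistical query
lower bounds for robust estimation of high-dimensional Gaussians and Gaussian
mixtures. FOCS (2017)

\bibitem{GKR22} Gopalan, P., Kalai, A., Reingold, O., Sharan, V., Wieder, U.:
Omnipredictors. ITCS (2022)

\bibitem{Han57} Hannan, J.: Approximation to Bayes risk in repeated play.
Contributions to the Theory of Games 3 (1957) 97--139

\bibitem{HTY26} Hu, L., Tian, K., Yang, C.: Simultaneous Blackwell
approachability and applications to multiclass omniprediction.
arXiv:2602.17577 (2026)

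\bibitem{KiS16} Kim, A., Samworth, R.: Global rates of convergence in
log-concave density estimation. Ann. Statist. 44 (2016) 2756--2779

\bibitem{KLS23} Kleinberg, R., Paes Leme, R., Schneider, J., Teng, Y.:
U-calibration: forecasting for an unknown agent. COLT (2023)

\bibitem{LLR26} Liu, J., Luo, H., Ratliff, L.: Omniprediction for all mixable
proper losses and beyond. arXiv:2610.41023 (2026)

\bibitem{LoV07} Lov\'asz, L., Vempala, S.: The geometry of logconcave
functions and sampling algorithms. Random Structures Algorithms 30 (2007)
307--358

\bibitem{LRS25} Lu, J., Roth, A., Shi, M.: Sample efficient omniprediction
and downstream swap regret for non-linear losses. arXiv:2502.12564 (2025)

\bibitem{OKK25} Okoroafor, P., Kleinberg, R., Kim, M.: Near-optimal
algorithms for omniprediction. FOCS (2025)

\bibitem{Oss87} Ossiander, M.: A central limit theorem under metric entropy
with $L_2$ bracketing. Ann. Probab. 15 (1987) 897--919

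\bibitem{ROK26} Rivkin, J., Okoroafor, P., Kim, M.: The sample complexity of
multi-class omniprediction. arXiv:2612.32399 (2026)

\bibitem{Rob92} Robinson, S.: Normal maps induced by linear transformations.
Math. Oper. Res. 17 (1992) 691--714

\bibitem{TWW25} Tang, J., Wu, J., Wu, Z.S., Zhang, J.: Dimension-free decision
calibration for nonlinear loss functions. arXiv:2504.15615 (2025)

\bibitem{VTS05} Vovk, V., Takemura, A., Shafer, G.: Defensive forecasting.
AISTATS (2005)

\bibitem{Vyu14} V'yugin, V.: Log-optimal portfolio selection using the
Blackwell approachability theorem. arXiv:1410.5996 (2014)

\bibitem{Zin03} Zinkevich, M.: Online convex programming and generalized
infinitesimal gradient ascent. ICML (2003)

\end{thebibliography}

\end{document}
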